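# Loss of integrability of Lagrange multipliers for the curl constraint

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrange multipliers, curl constraint, Bean's model, minimal surfaces

## Abstract

For the constraint $|\nabla u|\le1$, a bounded source has a Lagrange multiplier in every $L^q$, $q<\infty$, in any bounded $\mathscr C^2$ domain, convex or not. We prove that this is false for the constraint $|\operatorname{curl}\boldsymbol u|\le1$ of the three-dimensional Bean model.

Given an integer $r\ge2$, $1<p\le\infty$ and $q>2p/(p+1)$, we construct a simply connected domain of class $\mathscr C^r$ with the following property. For each coercivity constant $\delta\ge0$, some divergence-free source in $L^p$ has exactly one integrable multiplier, and this multiplier is not in $L^q_{loc}$. For bounded sources this covers every $q>2$. When $\delta=0$, even a Hölder continuous source can have an unbounded multiplier. The blow-up occurs along a minimal surface of infinite area, shaped like a binary tree.

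In smooth convex domains we prove that there is no loss: divergence-free sources in $L^q$ have multipliers in $L^q$, for $2\le q<\infty$.

## Résumé

Nous étudions le multiplicateur de Lagrange associé à la contrainte $|\operatorname{rot}\boldsymbol u|\le1$ en dimension trois. Étant donnés un entier $r\ge2$, $1<p\le\infty$ et $q>2p/(p+1)$, nous construisons un domaine simplement connexe de classe $\mathscr C^r$ et une source à divergence nulle dans $L^p$ dont l'unique multiplicateur intégrable n'appartient pas à $L^q_{loc}$. Dans un domaine convexe régulier, au contraire, toute source à divergence nulle dans $L^q$, $2\le q<\infty$, admet un multiplicateur dans $L^q$.

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with outward unit normal $\boldsymbol n$. In Bean's model of a type-II superconductor, the current density $\operatorname{curl}\boldsymbol u$ of the magnetic field $\boldsymbol u$ cannot exceed a threshold, here equal to $1$. The electric field is $\lambda\operatorname{curl}\boldsymbol u$, where the unknown resistivity $\lambda$ is the Lagrange multiplier of this constraint (see [12, 5], and [8] for a curl constraint in ferromagnetic shielding). For $\delta\ge0$, the stationary problem reads

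$$
\begin{aligned}
\operatorname{curl}(\lambda\operatorname{curl}\boldsymbol u)&=\boldsymbol f&&\text{in }\Omega,\\
\boldsymbol u\times\boldsymbol n&=\boldsymbol 0&&\text{on }\partial\Omega,\\
|\operatorname{curl}\boldsymbol u|\le1,\qquad\lambda&\ge\delta&&\text{in }\Omega,\\
(\lambda-\delta)(|\operatorname{curl}\boldsymbol u|-1)&=0&&\text{in }\Omega .
\end{aligned}\tag{1}
$$

Set $\mathbb X=\{\boldsymbol v\in\boldsymbol L^\infty(\Omega):\operatorname{curl}\boldsymbol v\in\boldsymbol L^\infty(\Omega),\ \boldsymbol v\times\boldsymbol n=\boldsymbol 0\}$. A solution is a pair $(\lambda,\boldsymbol u)\in L^1(\Omega)\times\mathbb X$ that satisfies the last two lines of (1) almost everywhere and

$$\int_\Omega\lambda\operatorname{curl}\boldsymbol u\cdot\operatorname{curl}\boldsymbol v=\int_\Omega\boldsymbol f\cdot\boldsymbol v\qquad\forall\boldsymbol v\in\mathbb X .$$

For a long cylinder in a parallel field, (1) becomes a scalar problem with the constraint $|\nabla u|\le1$. This is elastic-plastic torsion if $\delta>0$ and the Monge–Kantorovich system if $\delta=0$. Brezis [7] found a bounded multiplier for the torsion problem with constant source. For $\delta=0$ and convex domains, De Pascale, Evans and Pratelli [9] showed that an $L^q$ source has an $L^q$ multiplier when $q\ge2$.

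Azevedo and Santos [2] removed convexity. In every bounded $\mathscr C^2$ domain and for every $\delta\ge0$, they obtained multipliers in all the spaces $L^q$, $q<\infty$, for bounded sources. They also allowed a variable threshold $g$ with $\Delta g^2\le0$. For transport to the boundary, Dweik and Santambrogio [10] proved $L^q$ estimates under an exterior ball condition.

Rodrigues and Santos [13, Theorem 5] obtained multipliers in $L^\infty(\Omega)'$ for a class of first-order constraints that includes the curl. They noted that further properties were unknown outside the scalar case. This raises the question whether the $L^q$ theorem of [2] holds for a three-dimensional superconductor. We show that it does not, even with a constant threshold.

**Theorem 1.1.** *Let $r\ge2$ be an integer, $1<p\le\infty$ and $\frac{2p}{p+1}<q<\infty$, where $\frac{2p}{p+1}=2$ if $p=\infty$. There is a bounded simply connected domain $\Omega\subset\mathbb R^3$ of class $\mathscr C^r$ such that, for every $\delta\ge0$, some divergence-free $\boldsymbol f\in\boldsymbol L^p(\Omega)$ has the following properties:*

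a) *problem (1) has a solution $(\lambda,\boldsymbol u)$, with $\operatorname{curl}\boldsymbol u$ Lipschitz continuous;*

b) *all solutions have the same multiplier $\lambda$;*

c) *$\lambda\notin L^q(B)$ for some ball $B\Subset\Omega$.*

Since $2p/(p+1)<p$, the multiplier can be strictly less integrable than the source.

**Theorem 1.2.** *Let $r\ge2$ be an integer, $0<\kappa<1$, $\frac2{1-\kappa}<q<\infty$ and $\delta=0$. There are a bounded simply connected domain of class $\mathscr C^r$ and a divergence-free $\boldsymbol f\in\mathscr C^{0,\kappa}(\overline\Omega)^3$ for which* a), b) *and* c) *hold.*

Convexity, which is unnecessary in the scalar problem, rules out this behaviour.

**Theorem 1.3.** *Let $\Omega\subset\mathbb R^3$ be a bounded convex domain of class $\mathscr C^\infty$, $\delta\ge0$ and $2\le q<\infty$. If $\boldsymbol f\in\boldsymbol L^q(\Omega)$ is divergence-free, problem (1) has a solution with*

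$$\|\lambda\|_{L^q(\Omega)}\le C(\Omega)\,q\,\|\boldsymbol f\|_{\boldsymbol L^q(\Omega)}+\delta|\Omega|^{1/q}.$$

The domains in Theorems 1.1 and 1.2 depend on $r$ and on the exponents. We do not know whether they can be chosen of class $\mathscr C^\infty$, or whether the value $2p/(p+1)$ is optimal.

The reason for the difference between the two problems is geometric. In the scalar case the multiplier propagates along segments, which have bounded length. In our examples it propagates along minimal surfaces orthogonal to the current, and such a surface can be infinite inside a bounded body.

We construct one, $\Sigma$, which is a binary tree of ribbons. Each of its $2^n$ pieces of generation $n$ borders a layer of thickness about $a^{-n}$, where $a$ is large. A neighbouring minimal surface, at distance $\sigma$ from the root, is at distance about $\sigma(a/2)^n$ from generation $n$. It therefore leaves the layer when $\sigma\approx(a^2/2)^{-n}$. The field $\nabla\sigma^\gamma$ is curl-free and, for $0<\gamma<1$, unbounded near $\Sigma$. Yet its size where the surface leaves the layer is only $a^n(a^2/2)^{-\gamma n}$. If $\gamma>1/2$ and $a$ is large, a bounded source can cut it off there.

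Several ingredients are classical. Leaves that accumulate on a Cantor set go back to Sacksteder [14], and our domain is modelled on the Lorenz template [6]. For the relation between minimal foliations or laminations and closed forms of norm at most one, see [15, 4, 3]. The weighted spaces in Lemma 2.1 are used as in centre manifold theory [16]. The difficulty here is that the metric must be Euclidean and the closed form must have a primitive with zero tangential trace.

Section 2 constructs the domain and Section 3 the neighbouring minimal surfaces. Theorems 1.1 and 1.2 are proved in Section 4, and Theorem 1.3 in Section 5.

We identify vector fields with 1-forms and, through the Hodge star, with 2-forms. Then curl becomes $d$, and $\boldsymbol u\times\boldsymbol n=\boldsymbol 0$ means that the pullback of $\boldsymbol u$ to $\partial\Omega$ vanishes. Interior multiplication is denoted by $\iota$. The letters $c,C$ denote positive constants that may change from line to line, and $X\approx Y$ means $cY\le X\le CY$.

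## 2 The domain

Fix $a\ge4$ and $k=r+20$. Choose smooth increasing diffeomorphisms $h_\pm$ of $\mathbb R$ with

$$h_\pm(s)=\pm\tfrac34+\tfrac sa\quad\text{if }|s|\le1,\qquad h_\pm(s)=s\quad\text{if }|s|\ge2 .$$

They map $[-1,1]$ into $[\frac12,1]$ and $[-1,-\frac12]$, respectively.

For large $L$, let $D$ be obtained from $(-6,L+6)\times(-5,5)$ by removing $[0,L]\times\{1\le|x_2|\le3\}$ and rounding the corners in a way independent of $L$. Let $\Gamma_+\subset D$ be a smooth closed convex curve, at distance at least $\frac12$ from $\partial D$. It consists of $[0,L]\times\{0\}$, $[0,L]\times\{4\}$ and two open arcs of fixed shape in $\{0<x_2<4\}$. Let $\Gamma_-$ be its reflection in the $x_1$ axis.

The two curves share the *stem* $[0,L]\times\{0\}$. We orient them so that they merge at the origin and fork at $(L,0)$. Finally, let

$$\Lambda_\pm=[\tfrac L3,\tfrac{2L}3]\times\{3<\pm x_2<5\},\qquad D_0=D\setminus(\Lambda_+\cup\Lambda_-).$$

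The set $D_0$ is simply connected.

**Lemma 2.1.** *For $L$ large, $D\times\mathbb R$ has a $\mathscr C^k$ foliation by minimal surfaces, which are locally graphs of slope at most $C/L$ and are horizontal in $\{|x_3|\ge2\}$. Over $D_0$ the leaves are the level sets of a function $s$, with $\partial_{x_3}s>0$ and $s=x_3$ for $|x_3|\ge2$. A leaf that enters $\Lambda_\pm$ in the direction of $\Gamma_\pm$ with label $s$ exits with label $h_\pm(s)$.*

*Proof.* In this proof constants do not depend on $L$. We begin with a foliation that is not minimal. Over $D_0$ take the planes $x_3=s$. Over $\Lambda_\pm$ take the graphs $x_3=(1-\varphi)s+\varphi h_\pm(s)$. Here $\varphi\in[0,1]$ is a fixed smooth function of $x_1/L$, equal to $0$ near the entrance and to $1$ near the exit.

On the universal cover $\widetilde D$ the leaves become graphs of functions $Z(\cdot,s)$, labelled on a fixed copy of $D_0$. Uniformly in $s$,

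$$\|\nabla Z\|_{\mathscr C^{1,1/2}}\le CL^{-1},\qquad\|D^2Z\|_{\mathscr C^{0,1/2}}\le CL^{-2}.$$

Let $d(x)$ be the distance to that copy. The point $x$ is reached after entering at most $1+3d(x)/L$ copies of $\Lambda_\pm$. By the chain rule, $\partial_s^iZ$, $i\le k+1$, satisfies near $x$ the same bounds multiplied by $e^{Cd(x)/L}$.

The boundary of $\widetilde D$ is uniformly smooth, and every point is within a bounded distance of it. By the maximum principle and Schauder estimates, the Dirichlet Laplacian has an inverse $\mathscr C^{0,1/2}\to\mathscr C^{2,1/2}$ bounded independently of $L$. The same is true in the spaces that allow growth $e^{\beta d}$, for $0\le\beta\le\beta_0$ with $\beta_0>0$ independent of $L$. Indeed, conjugation by a smoothed version of this weight changes $\Delta$ by $O(\beta)$.

The graph of $\zeta=Z+v$ is minimal when

$$\Delta v=-\Delta Z-|\nabla\zeta|^2\Delta\zeta+D^2\zeta(\nabla\zeta,\nabla\zeta).$$

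For large $L$, the contraction principle gives a unique solution with zero boundary values and $\|v\|_{\mathscr C^{2,1/2}}\le1/L$. It vanishes for $|s|\ge2$.

The linearised operator is $\Delta+O(L^{-2})$, so it is uniformly invertible in the weighted spaces. Take successive difference quotients in $s$. At order $i$ they solve equations with such an operator, whose right-hand sides are $O(L^{-2}e^{iCd/L})$ by induction. If $(k+1)C/L\le\beta_0$, it follows that $v$ is $\mathscr C^k$ in $s$ and that $|\partial_sv|\le CL^{-2}e^{Cd/L}$. Interior regularity gives joint $\mathscr C^k$ regularity.

On a fundamental domain we have $d\le CL$ and $\partial_sZ\ge c$, hence $\partial_s\zeta>0$. By uniqueness, deck transformations permute the graphs of $\zeta(\cdot,s)$ exactly as they permute those of $Z(\cdot,s)$. So these graphs descend to the required foliation. □

Fix such an $L$. The upward unit normal of the foliation is divergence-free, because the leaves are minimal. Its flow line through $(\xi,-2)$ moves horizontally by $O(1/L)$, so we may assume it is complete whenever $\operatorname{dist}(\xi,\partial D)>\frac14$. We use $(\xi,s)$ as local coordinates.

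The 2-form corresponding to the normal is invariant under the flow, and therefore equals $d\xi:=d\xi_1\wedge d\xi_2$. The Euclidean metric thus has the form $G+J^2ds^2$, where $G$ is a metric in $\xi$ with area form $d\xi$. Put $A=J^2G^{-1}$. For a function $P$ and a planar vector field $Q$,

$$|P\,d\xi+ds\wedge\iota_Qd\xi|^2=P^2+A^{-1}Q\cdot Q.\tag{2}$$

The area of a graph $s=\zeta(\xi)$ is

$$\int\big(1+A(\xi,\zeta)\nabla\zeta\cdot\nabla\zeta\big)^{1/2}d\xi.\tag{3}$$

We shall use a standard fact about the divergence equation. Consider a compact connected planar region bounded by smooth sides and by transversal end segments.

(E) *A smooth vector field given near the ends, and tangent to the sides, extends to a smooth field tangent to the sides. Its divergence can be prescribed arbitrarily, subject to agreement near the ends and to the divergence theorem.*

**Proposition 2.2.** *There are a bounded simply connected domain $\Omega$ and a 1-form $\alpha$ on $\overline\Omega$, both of class $\mathscr C^{r+10}$, such that $\alpha$ has zero tangential trace and $|d\alpha|\le1$. They have properties* (P1)–(P3) *listed after the proof.*

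*Proof. Step 1: ribbons.* Let $\ell$ be the length of $\Gamma_\pm$. Parametrise both curves by arclength $t\in(L-\ell,L]$, with $t=x_1$ on the stem. Prolong the stem backwards by a smooth simple arc, the *tail*, parametrised by $t\in[-3\ell,0)$. We take it disjoint from $\Gamma_\pm$ and wound up inside the disc of radius $\frac18$ about the origin.

Near each of the three curves choose coordinates $(t,y)$, with $y=0$ on the curve and $dt\wedge dy=d\xi$, which are Cartesian along the stem. For small $w$ consider the ribbons $|y|\le w$. Just before the origin we regard them as three distinct branches. At the fork we take their union and round its re-entrant corner.

Let $F$ be the resulting piece between the segment $t=L-1$ and the two segments $t=L+1-\ell$. We may assume $|F|\le8w$. Define $t_0$ by

$$|F|=4w(L+1-\ell+t_0)-2w(L-1+t_0).$$

Then $L\le t_0\le2\ell$. Cut the tail ribbon at $t=-t_0+2w$ and close it with a smooth cap of area $4w^2$, which in the coordinates $(t,y)$ is a fixed shape dilated by $w$. Call the resulting branched surface $R$.

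By (E), the form $(t+t_0)\,dy$ extends over $F$ and the cap to a form $\alpha_0$ on $R$ with $d\alpha_0=d\xi$ and zero pullback to $\partial R$. By scaling, $|\alpha_0|\le Cw$ on the cap.

*Step 2: separation of the branches.* From the union of the flow lines over $R$ remove the sets

$$
\begin{aligned}
&\{-1\le t\le0,\ \pm s\le\tfrac13\}&&\text{over the branch }\Gamma_\pm,\\
&\{t\le0,\ |s|\ge\tfrac14\}&&\text{over the tail},\\
&\{0\le t\le1,\ \tfrac14\le|s|\le\tfrac13\}&&\text{over the stem}.
\end{aligned}
$$

The three branches now arrive at the stem at disjoint heights.

We must cut off $\alpha_0$ near the removed sets, and we make room for this by widening the ribbons. Choose smooth functions $\chi\in[0,1]$ and $\theta\in[\theta_0,1]$ of $(t,s)$ on what remains, such that:

- $\chi=0$ near the removed sets, and $\theta=\theta_0$ near the closure of $\{\chi\ne1\}$;
- $\chi=\theta=1$ at distance more than $\frac18$ from the removed sets, measured in $(t,s)$;
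- both are independent of $s$ for $|s|\ge2$, and independent of $t$ on the part $t\le-1$ of the tail.

We choose first $\chi$, then a small $\theta_0>0$, then $\theta$, and finally $w$. Before choosing $w$ we make one modification. Take a smooth nonzero function $b(t)\in[0,1]$ supported in $(-3,-2)$, and arrange that

$$\theta=1-b(t)s^2\qquad\text{on the tail, for }|s|\le\tfrac1{10},$$

leaving $\theta$ unchanged where $|s|\ge\frac18$ or $b=0$. We call this part of the tail the *neck*, and set $b=0$ elsewhere.

Let $\Phi(t,y,s)=(t,\theta y)$, with $\Phi=\xi$ wherever $\theta=1$. Let $\Omega_0$ be the set of points for which $(t,s)$ has not been removed and $\Phi$ lies in the interior of $R$. For small $w$ it is embedded in $\mathbb R^3$. The form $\alpha=\chi\,\Phi^*\alpha_0$ has zero pullback to $\partial\Omega_0$.

Where $\theta$ is locally equal to $\theta_0$, we have $|d\alpha|\le C(\theta_0+w)\le1$, because $C$ depends on neither parameter. Where $\chi$ is locally equal to $1$,

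$$d\alpha=\Phi^*d\xi=\theta\,d\xi+y\,\theta_s\,dt\wedge ds.\tag{4}$$

The function $1-\theta$ is nonnegative with bounded second derivatives, so $\theta_s^2\le C(1-\theta)$. By (2), for small $w$,

$$|d\alpha|^2\le\theta^2+Cw^2(1-\theta)\le\theta\le1.\tag{5}$$

*Step 3: truncation.* For $|x_3|\ge2$ the form $\alpha$ is horizontal and independent of $x_3$. Multiply it by $\cos\vartheta(x_3)$, where $\vartheta=0$ for $|x_3|\le2$, $\vartheta=\pi/2$ for $|x_3|\ge H$, and $|\vartheta'|\sup|\alpha|\le1$. Such a smooth $\vartheta$ exists for large $H$, and

$$|d(\alpha\cos\vartheta)|^2=|d\alpha|^2\cos^2\vartheta+\vartheta'^2|\alpha|^2\sin^2\vartheta\le1 .$$

We keep the name $\alpha$ for the product.

To $\Omega_0\cap\{|x_3|<H+2\}$ add the two plates $B'\times\{H+1<|x_3|<H+2\}$, where $B'$ is a disc containing $\overline D$. Extend $\alpha$ by zero. It vanishes near all the edges of this set, and we round these edges to obtain $\Omega$.

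The fundamental group of $\Omega_0$ is generated by two loops that follow $\Gamma_+$ and $\Gamma_-$. The upper plate is attached along a connected set carrying the first loop, and the lower plate along a connected set carrying the second. By van Kampen's theorem, $\Omega$ is simply connected. □

We now describe the tree. Cutting $R$ along $t=0$ leaves the tail and a Y-shaped piece with one entrance and two exits. Take a copy $K_e$ of this piece for each finite word $e$ in the letters $+,-$, and glue the exit $\pm$ of $K_e$ to the entrance of $K_{e\pm}$. We call $K_e$ a *cell* of generation $n$ if $e$ has length $n$. The tail is attached to the *root* $K_\emptyset$ and counted as part of it. Let $\Sigma$ be the resulting surface with boundary.

For $e=e_1\cdots e_n$ put $h_e=h_{e_n}\circ\dots\circ h_{e_1}$, and let $I=[0,\frac1{10}]$. Send $(\xi,s)\in K_e\times I$ to the point over $\xi$ of the leaf whose label at the entrance is $h_e(s)$. On the tail we use $(t,\theta y)$ as the flat coordinate $\xi$. The intervals $h_e(I)$ are pairwise disjoint, so this map is injective, and we identify $\Sigma\times I$ with its image. On this image $\chi=1$, and $\theta=1$ except on the neck. The construction gives:

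**(P1)** The set $\Sigma\times(0,\frac1{10})$ is relatively open in $\overline\Omega$ and meets $\partial\Omega$ along $\partial\Sigma\times(0,\frac1{10})$. On it, $d\alpha=d\xi$.

**(P2)** Over a cell of generation $n$ put $z=a^{-n}s$. The chart $(\xi,z)$ and its local inverses have $\mathscr C^{10}$ bounds independent of the cell. This holds because $h_e$ is affine with slope $a^{-n}$.

**(P3)** Away from the neck, (2) and (3) hold on $\Sigma\times I$, with $A\approx a^{-2n}\mathrm{Id}$ in generation $n$. On the neck, (4) and (5) give

$$|d\xi|^2\le1-bs^2,\qquad|\langle d\xi,ds\wedge\iota_Qd\xi\rangle|\le Cbs|Q| .$$

In Sections 3 and 4, constants may depend on $\Omega$, and thus on $a$, but never on the cell.

## 3 A family of minimal surfaces

Let $A_0=A(\cdot,0)$ and let $\nu$ be the outward normal of $\partial\Sigma$. Define

$$\mathcal Lv=-\operatorname{div}(A_0\nabla v)\ \text{ in }\Sigma,\qquad\mathcal Bv=A_0\nabla v\cdot\nu+2wb\,v\ \text{ on }\partial\Sigma .$$

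Write $\|v\|_K$ for the $\mathscr C^{5,1/2}$ norm on a cell $K$. For a pair $F=(F_1,F_2)$ of interior and boundary data, write $\|F\|'_K$ for the $\mathscr C^{3,1/2}\times\mathscr C^{4,1/2}$ norm. The letter $n$ denotes the generation of $K$.

**Lemma 3.1.**

a) *The operator $(\mathcal L,\mathcal B)$ has a linear right inverse $\mathcal G$ such that*

$$\sup_K\,(2/a)^n\|\mathcal GF\|_K\le C\sup_K\,(2/a)^na^{2n}\|F\|'_K .$$

b) *There is a solution of $\mathcal L\eta=0$, $\mathcal B\eta=0$ with $\eta\approx(a^2/2)^n$ and $\|\eta\|_K\le C\min_K\eta$ on each cell. Every sublevel set $\{\eta<T\}$ that contains the root is connected.*

*Proof.* Let $\mathcal E(v)=\int_\Sigma A_0\nabla v\cdot\nabla v+\int_{\partial\Sigma}2wb\,v^2$. Since $b\not\equiv0$, the Poincaré inequality along the chain of cells from the root to $K$ gives

$$\|v\|_{L^2(K)}\le Ca^n\mathcal E(v)^{1/2}.\tag{6}$$

So $(\mathcal L,\mathcal B)v=F$ has a unique finite-energy solution for bounded data with compact support, and the comparison principle holds.

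Suppose that $F$ is supported in a cell $K_*$ of generation $m$ and that $|F|\le a^{-2m}$. We count each cell among its own ancestors, and claim that

$$|v|\le Ca^{2i-2m}\tag{7}$$

on every cell whose last common ancestor with $K_*$ has generation $i$.

We may assume $F\ge0$. Let $K$ be the ancestor of $K_*$ of generation $i$, and $T=\min_Kv$. Testing with $\min\{v,T\}$ gives $\mathcal E(\min\{v,T\})\le Ca^{-2m}T$. By (6), $T\le Ca^{2i-2m}$.

The Harnack inequality up to the boundary then gives (7) on $K$. Its inhomogeneous term occurs only for $i\ge m-1$, and is then bounded. On a subtree that hangs from $K$ and does not contain $K_*$, testing with $(v-\max_Kv)^+$ shows that $v\le\max_Kv$. This proves (7).

For a), split the data by cells and add the solutions. If the supremum on the right is $1$, the sum is bounded in generation $n$ by

$$C\sum_{i\le n}\sum_{m\ge i}2^{m-i}a^{2i-2m}(a/2)^m\le C(a/2)^n .$$

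Schauder estimates complete the proof of a).

For b), let $\eta_M\ge0$ be the solution with $F_1=2^{-M}$ on the cells of generation $M$, and zero data elsewhere. By (7), in generation $n<M$,

$$\eta_M\le C\sum_{i\le n}2^{-i}a^{2i}\le C(a^2/2)^n.$$

A subsequence converges locally to a solution $\eta\ge0$ of the homogeneous problem. The Harnack and Schauder estimates give $\|\eta\|_K\le C\min_K\eta$.

For a cell $K$ with $n\ge1$, let $\varphi$ be a fixed cutoff equal to $1$ on all strict descendants of $K$ and to $0$ outside the subtree that starts at $K$. Testing the equation of $\eta_M$ with $\varphi$ and passing to the limit, we obtain $\int_KA_0\nabla\eta\cdot\nabla\varphi=2^{-n}|K|$. Hence $\min_K\eta\ge c(a^2/2)^n$. Positivity on the root follows from the Harnack inequality.

Finally, a component of $\{\eta<T\}$ that misses the root would be bounded. Testing with $(T-\eta)^+$ on it would give $\eta=T$ there, which is absurd. □

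Fix a smooth function $\Theta\ge0$ with $\Theta=1$ on $[0,1]$ and $\Theta=0$ on $[2,\infty)$.

**Lemma 3.2.** *For small $\varepsilon>0$ there are functions $\zeta_\sigma=\sigma(\eta+v_\sigma)$ on $\Sigma$, $\sigma>0$, with*

$$\|(\sigma\partial_\sigma)^iv_\sigma\|_K\le C\varepsilon(a/2)^n\le C\varepsilon\min_K\eta,\qquad0\le i\le4,\tag{8}$$

*where $C$ is independent of $\varepsilon$. Over $\{\sigma\eta<\varepsilon\}$, the graph $s=\zeta_\sigma(\xi)$ is minimal and meets $\partial\Omega$ orthogonally.*

*Proof.* The two geometric conditions form an equation $\mathcal M(\zeta)=0$, with an interior and a boundary component, and $\mathcal M(0)=0$. With a suitable normalisation, its linearisation at $0$ is $(\mathcal L,\mathcal B)$.

Away from the neck this follows from (3). On the neck, the change $y\mapsto\theta y$ is the identity up to $O(s^2)$, so it does not affect $\mathcal L$. The boundary condition there says that $d(s-\zeta)$ is orthogonal to $d(\theta y)=dy-2bsy\,ds+O(s^2)$ on $\theta y=\pm w$. To first order this is $\mathcal B\zeta=0$.

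On a cell, $\mathcal M(\zeta)=a^{-n}\mathcal M_K(a^{-n}\zeta)$, where $\mathcal M_K$ is the same operator in the chart $(\xi,z)$. By (P2), the remainder $\mathcal N=(\mathcal L,\mathcal B)-\mathcal M$ satisfies $\|\mathcal N(\zeta)\|'_K\le Ca^{-3n}\|\zeta\|_K^2$ for small $\|\zeta\|_K$, with the corresponding bounds for its derivatives. We solve

$$v=\mathcal G\Big(\sigma^{-1}\Theta(\sigma\eta/\varepsilon)\,\mathcal N\big(\sigma(\eta+v)\big)\Big)\tag{9}$$

in a fixed small ball for the norm $\sup_K(2/a)^n\|v\|_K$. In this ball $|v|\le\eta/2$.

Only cells on which $\sigma\eta\le C\varepsilon$ contribute to the argument of $\mathcal G$. On them, its norm is at most

$$Ca^{-2n}\,(a^{-n}\min_K\eta)\,(\sigma\min_K\eta)\le C\varepsilon a^{-2n}(a/2)^n .$$

The same bound holds after differentiation in $\log\sigma$ or in $v$, since the unit vectors of our space satisfy $\|v\|_K\le C\min_K\eta$. Thus the right-hand side of (9) and its derivatives up to order four are $O(\varepsilon)$. The contraction principle with parameter $\log\sigma$ gives (8). Where $\Theta(\sigma\eta/\varepsilon)=1$, equation (9) implies $\mathcal M(\zeta_\sigma)=0$. □

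By (8), $\partial_\sigma\zeta_\sigma=\eta(1+O(\varepsilon))$. The equation $s=\zeta_\sigma(\xi)$ therefore defines a $\mathscr C^4$ function $\sigma$ on $\Sigma\times(0,\frac1{10})$. It satisfies

$$s=\sigma\eta\,(1+O(\varepsilon)),\qquad|\nabla\sigma|\approx a^n/\eta\approx\sigma/z,\tag{10}$$

where $\nabla\sigma$ is the gradient in $\mathbb R^3$.

The next lemma lets us place cutoffs away from the critical points of $\eta$.

**Lemma 3.3.** *There is a function $\hat\eta\approx\eta$, constant on the root, such that on every cell*

$$\|\hat\eta\|_{\mathscr C^4(K)}\le C\min_K\eta,\qquad A_0\nabla\eta\cdot\nabla\hat\eta\ge c\,a^{-2n}\eta\,|\nabla\hat\eta| .$$

*Proof.* Choose $m_0$ with $\eta<2^{m_0}$ on the root, and put $\hat\eta=2^{m_0}$ on $\{\eta\le2^{m_0}\}$.

Let $U$ be a component of $\{2^m<\eta<2^{m+1}\}$, $m\ge m_0$. It is connected and lies in a bounded range of generations, so it meets a bounded number of cells. On these cells $2^{-m}\eta$ is bounded in $\mathscr C^5$. There is an interval of length $c$ in $[\frac54,\frac74]$ on whose preimage in $U$ we have $|\nabla(2^{-m}\eta)|\ge c$, with $c$ independent of $m$ and $U$. Otherwise the Arzelà–Ascoli theorem would give finitely many $\mathscr C^4$ functions whose critical values cover $[\frac54,\frac74]$, contrary to Sard's theorem.

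On $U$ set $\hat\eta=2^m\phi_U(2^{-m}\eta)$, where $\phi_U$ is a smooth nondecreasing step from $1$ to $2$, of fixed shape, that varies only in this interval. Put $\hat\eta=2^m$ on $\{\eta=2^m\}$. The function $\hat\eta$ is constant near these level sets, and the estimates follow. □

## 4 Existence of a singular Lagrange multiplier

We first modify the current $d\alpha$ so that, near $\Sigma\times\{0\}$, it is the unit normal of the new surfaces.

**Lemma 4.1.** *For small $\varepsilon$ there are $x_0>0$ and $\boldsymbol u\in\mathbb X$ such that $\boldsymbol j=\operatorname{curl}\boldsymbol u$ is Lipschitz in $\overline\Omega$ and $|\boldsymbol j|\le1$. Moreover, in $\Sigma\times(0,\frac1{10})$:*

a) *the set $\{\sigma\hat\eta\le2x_0\}$ is contained in $\{\sigma\eta\le\varepsilon/8\}$, and $\boldsymbol j=\nabla\sigma/|\nabla\sigma|$ on it;*

b) *at each point of $\{\sigma\eta<\varepsilon/4\}$, either $\boldsymbol j=\nabla\sigma/|\nabla\sigma|$ or $|\boldsymbol j|<1$;*

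c) *$|\boldsymbol j|<1$ on $\{\varepsilon/8<\sigma\eta<\varepsilon/4\}$.*

*Proof.* If $V(\xi,s)$ is a planar field tangent to $\partial\Sigma$, then $\iota_Vd\xi$ has zero tangential trace. By (P1),

$$\omega[V]:=d(\alpha+\iota_Vd\xi)=(1+\operatorname{div}V)\,d\xi+ds\wedge\iota_{\partial_sV}d\xi .$$

The fields $V_1$, $V_2$ and $V$ below are tangent to $\partial\Sigma$ and satisfy

$$|\partial_\xi^\beta(z\partial_z)^iV|\le Cz^2,\qquad|\beta|+i\le2.\tag{11}$$

*Step 1: the normal field.* Write the 2-form corresponding to $\nabla\sigma/|\nabla\sigma|$ as $\omega_1=P\,d\xi+ds\wedge\iota_Qd\xi$. For $s<\varepsilon/2$, Lemma 3.2 shows that it is closed and has zero pullback to $\partial\Omega$. In other words, $\partial_sP=\operatorname{div}Q$ and $Q$ is tangent to $\partial\Sigma$. Also $P\to1$ as $s\to0$. Hence

$$\omega_1=\omega[V_1],\qquad V_1=\int_0^sQ\,ds' .$$

In the chart $(\xi,z)$ the graphs have slope $z\nabla\zeta_\sigma/\zeta_\sigma$. By (8), the factor $\nabla\zeta_\sigma/\zeta_\sigma$ is bounded together with its derivatives up to order two in $(\xi,\log z)$. This gives (11). Outside the root we have $Q=A\nabla\zeta_\sigma/(1+A\nabla\zeta_\sigma\cdot\nabla\zeta_\sigma)^{1/2}$, so

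$$V_1=\frac{s^2}2\Big(\frac{A_0\nabla\eta}\eta+O(\varepsilon a^{-2n})\Big).\tag{12}$$

*Step 2: a current below the threshold.* There is a smooth field $Y$ on $\Sigma$, tangent to $\partial\Sigma$, with

$$\|Y\|_{\mathscr C^2(K)}\le Ca^{-2n},\qquad\operatorname{div}Y\le-ca^{-2n}+Cb .$$

To construct it on a Y-shaped piece, prescribe $a^{-2n}e^{-t}\partial_t$ near the entrance and $a^{-2n-2}e^{-t}\partial_t$ near the exits. The net outflow is negative because $a^2>2$. So (E) gives an extension with negative divergence, which we take to be the same on all pieces up to the factor $a^{-2n}$. On the tail we use (E) again, placing the positive part of the divergence in a compact subset of $\{b>0\}$.

Let $\rho$ be smooth, with $0\le\rho(s)\le s$, $\rho(s)=s$ on $[0,\frac1{20}]$ and $\rho=0$ near $\frac1{10}$. Put $V_2=\frac\varepsilon2\rho(s)^2Y$ and $\omega_2=\omega[V_2]$. By (P3),

$$|\omega_2|^2\le1-c\varepsilon a^{-2n}\rho^2+C\varepsilon^2a^{-2n}\rho^2-(\tfrac12-C\varepsilon)bs^2 .$$

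We now fix $\varepsilon$ so small that, with a new $c$,

$$|\omega_2|^2\le1-c\varepsilon a^{-2n}\rho^2,\qquad\nabla\hat\eta\cdot(V_1-V_2)\ge0\quad\text{for }s<\varepsilon/2.\tag{13}$$

The first inequality holds on all of $\Sigma\times I$. The second follows from (12) and Lemma 3.3.

*Step 3: gluing.* Choose $x_1>0$ so that $\sigma\hat\eta\le x_1$ implies $\sigma\eta\le\varepsilon/8$. Let $S$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For small $\tau>0$ put

$$\psi=1-S\big(\tau\log(\sigma\hat\eta/x_1)\big)^2,\qquad V=V_2+\psi(V_1-V_2).$$

Then $V$ satisfies (11), and

$$\omega[V]=\psi\omega_1+(1-\psi)\omega_2+\mathcal R,\qquad\mathcal R=d\psi\wedge\iota_{V_1-V_2}d\xi .$$

Here $d\psi$ is a nonpositive multiple of $d\sigma/\sigma+d\hat\eta/\hat\eta$, with a coefficient bounded by $C\tau(1-\psi)^{1/2}$. In $\{\sigma\eta<\varepsilon/4\}$, estimates (10) and (11) give

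$$|\mathcal R|\le C\tau(1-\psi)^{1/2}z,\qquad|\omega_2-\omega_1|\le Cz .$$

The form $\omega_1$ is orthogonal to every 2-form that has $d\sigma$ as a factor. Furthermore,

$$d\hat\eta\wedge\iota_{V_1-V_2}d\xi=\nabla\hat\eta\cdot(V_1-V_2)\,d\xi,\qquad\langle\omega_1,d\xi\rangle>0 .$$

By (13), $\langle\omega_1,\mathcal R\rangle\le0$. Using the convexity of the squared norm, we obtain in $\{\sigma\eta<\varepsilon/4\}$

$$
\begin{aligned}
|\omega[V]|^2&\le\psi+(1-\psi)|\omega_2|^2+2(1-\psi)\langle\omega_2-\omega_1,\mathcal R\rangle+|\mathcal R|^2\\
&\le1-(1-\psi)(c\varepsilon-C\tau)z^2 .
\end{aligned}
$$

Fix $\tau$ with $C\tau<c\varepsilon$. In this set $|\omega[V]|<1$ where $\psi<1$, and $\omega[V]=\omega_1$ where $\psi=1$. Outside it, $\omega[V]=\omega_2$. This proves $|\omega[V]|\le1$ and a)–c), with $2x_0=x_1e^{-1/\tau}$.

By (11), the forms $\iota_Vd\xi$ and $d(\iota_Vd\xi)$ are $O(z)$ and have bounded first derivatives. They vanish near $s=\frac1{10}$. Since $z\le a^{-n}$, their extensions by zero are continuous in $\overline\Omega$, including at the points where the cells accumulate. These extensions are therefore Lipschitz, and we take $\boldsymbol u=\alpha+\iota_Vd\xi$. □

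For $0<\gamma<1$ we now define the electric field. Choose $\sigma_0>0$ so that $2\sigma_0\hat\eta<x_0$ on the root. Put

$$\boldsymbol E=\Theta(\sigma\hat\eta/x_0)\,\Theta(\sigma/\sigma_0)\,\sigma^{\gamma-1}\nabla\sigma\qquad\text{in }\Sigma\times(0,\tfrac1{10}).$$

Its curl in this set is

$$\boldsymbol f_0=x_0^{-1}\,\Theta'(\sigma\hat\eta/x_0)\,\Theta(\sigma/\sigma_0)\,\sigma^\gamma\,\nabla\hat\eta\times\nabla\sigma .$$

We extend both fields by zero. Where $\boldsymbol f_0\ne\boldsymbol 0$ we have $\sigma\eta\approx1$. So (8), (10) and Lemma 3.3 give, in generation $n$,

$$|\boldsymbol f_0|+a^{-n}|\nabla\boldsymbol f_0|\le Ca^n(a^2/2)^{-\gamma n}.\tag{14}$$

**Proposition 4.2.** *Suppose that $(a^2/2)^\gamma>2$ and $\delta\ge0$. Put $\lambda=\delta+|\boldsymbol E|$ and $\boldsymbol f=\boldsymbol f_0+\delta\operatorname{curl}\boldsymbol j$. Then $\boldsymbol f$ is divergence-free, $(\lambda,\boldsymbol u)$ solves (1), and every solution has the multiplier $\lambda$. If $q(1-\gamma)\ge1$, then $\lambda\notin L^q(B)$ for some ball $B\Subset\Omega$.*

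*Proof.* By (10) and (14), the integrals of $|\boldsymbol E|$ and $|\boldsymbol f_0|$ over the layer above a cell are at most $C(a^2/2)^{-\gamma n}$. There are $2^n$ cells in generation $n$, so both fields are integrable.

The field $(1-\Theta(m\sigma))\boldsymbol E$ has compact support in $\Sigma\times(0,\frac1{10})$. It thus belongs to $\mathscr C^1(\overline\Omega)^3$, and its curl is $(1-\Theta(m\sigma))\boldsymbol f_0$. Integrating by parts and letting $m\to\infty$, we get

$$\int_\Omega\boldsymbol E\cdot\operatorname{curl}\boldsymbol v=\int_\Omega\boldsymbol f_0\cdot\boldsymbol v\qquad\forall\boldsymbol v\in\mathbb X .$$

By Lemma 4.1 a), $\boldsymbol E=|\boldsymbol E|\boldsymbol j$, and $|\boldsymbol j|=1$ wherever $\boldsymbol E\ne\boldsymbol 0$. Hence $(\lambda,\boldsymbol u)$ solves (1), and $\boldsymbol f$ is divergence-free because it is a curl.

Over the root, $|\boldsymbol E|\approx s^{\gamma-1}$ for small $s>0$. This gives the last assertion, with $B$ centred at an interior point of $K_\emptyset\times\{0\}$.

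Let $(\lambda',\boldsymbol u')$ be another solution. Write $\boldsymbol j'=\operatorname{curl}\boldsymbol u'$, $\mu=\lambda-\delta$ and $\mu'=\lambda'-\delta$. Testing both equations with $\boldsymbol u-\boldsymbol u'$ yields

$$\delta\int_\Omega|\boldsymbol j-\boldsymbol j'|^2+\int_\Omega(\mu+\mu')(1-\boldsymbol j\cdot\boldsymbol j')=0 .$$

So $\delta\boldsymbol j=\delta\boldsymbol j'$, and $\boldsymbol j=\boldsymbol j'$ is a unit vector wherever $\mu+\mu'>0$. Subtracting the equations, we find

$$\int_\Omega(\mu'-\mu)\,\boldsymbol j\cdot\operatorname{curl}\boldsymbol v=0\qquad\forall\boldsymbol v\in\mathbb X.\tag{15}$$

Let $U=\{\sigma\eta<\varepsilon/4,\ 0<\sigma<2\sigma_0\}$. By Lemma 4.1 b), $(\mu'-\mu)\boldsymbol j=\phi\nabla\sigma$ in $U$, for some locally integrable $\phi$. By (15), $d\phi\wedge d\sigma=0$. In the coordinates $(\xi,\sigma)$ this means $\nabla_\xi\phi=0$.

Each slice $\{\eta<\varepsilon/(4\sigma)\}$ of $U$ contains the root, so it is connected by Lemma 3.1. By Lemma 4.1 c), $\phi$ vanishes on an open part of the slice. Therefore $\phi=0$, and $\mu'=\mu$ in $U$.

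Outside $U$ we have $\mu=0\le\mu'$. Taking $\boldsymbol v=\boldsymbol u$ in (15) gives $\int_\Omega\mu'=\int_\Omega\mu$, and so $\mu'=\mu$ almost everywhere in $\Omega$. □

**Proof of Theorem 1.1.** Take $\gamma=1-1/q$. The assumption on $q$ says that $2\gamma>1-1/p$. The layers of generation $n$ have total volume at most $C(2/a)^n$. By (14), the $L^p$ norm of $\boldsymbol f_0$ on them is at most

$$C\big(2^{\gamma+1/p}\,a^{1-1/p-2\gamma}\big)^n .$$

Choose $a\ge4$ so large that the number in parentheses is less than $1$ and $(a^2/2)^\gamma>2$. Then $\boldsymbol f_0\in\boldsymbol L^p(\Omega)$. Since $\boldsymbol j$ is Lipschitz, $\boldsymbol f\in\boldsymbol L^p(\Omega)$ for every $\delta\ge0$. Proposition 4.2 gives a), b) and c). □

**Proof of Theorem 1.2.** Take again $\gamma=1-1/q$, so that $2\gamma>1+\kappa$. Using a partition of unity on $\Sigma$, write $\boldsymbol f_0$ as a series of fields in $\mathscr C^1(\overline\Omega)^3$, the $n$-th being supported over generations $n$ and $n+1$. By (14) and interpolation, its $\mathscr C^{0,\kappa}$ norm is at most $C(2^\gamma a^{1+\kappa-2\gamma})^n$. For large $a$ the series converges in $\mathscr C^{0,\kappa}$, and Proposition 4.2 applies with $\delta=0$. □

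## 5 The case when $\Omega$ is convex

We adapt to the curl the integral estimate of [9], and pass to the limit as in [2]. A related computation for the $p$-curl system appears in [18].

We use three known facts about a smooth bounded convex domain. First, for $\boldsymbol v,\boldsymbol w\in\boldsymbol H^1(\Omega)$ tangent to $\partial\Omega$,

$$\int_\Omega\big(\operatorname{curl}\boldsymbol v\cdot\operatorname{curl}\boldsymbol w+\operatorname{div}\boldsymbol v\operatorname{div}\boldsymbol w\big)=\int_\Omega\nabla\boldsymbol v:\nabla\boldsymbol w+\int_{\partial\Omega}\mathrm{II}(\boldsymbol v,\boldsymbol w),\tag{16}$$

where the second fundamental form $\mathrm{II}$ is nonnegative [1]. Second, the Helmholtz projection $\Pi$ onto tangent divergence-free fields is bounded in $\boldsymbol L^4$ [11]. Third, $\|\boldsymbol v\|_{W^{1,4}}\le C\|\operatorname{curl}\boldsymbol v\|_{L^4}$ if $\operatorname{div}\boldsymbol v=0$ and $\boldsymbol v\times\boldsymbol n=\boldsymbol 0$ [17].

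**Proof of Theorem 1.3.** For $0<\varepsilon<1$ let $k_\varepsilon(s)=\delta+\varepsilon+\varepsilon^{-1}\min\{s^+/\varepsilon,1\}$. Consider the approximating problem

$$\operatorname{curl}(k\boldsymbol j_\varepsilon)=\boldsymbol f,\qquad\boldsymbol j_\varepsilon=\operatorname{curl}\boldsymbol u_\varepsilon,\qquad k=k_\varepsilon(|\boldsymbol j_\varepsilon|^2-1),$$

with $\operatorname{div}\boldsymbol u_\varepsilon=0$ and $\boldsymbol u_\varepsilon\times\boldsymbol n=\boldsymbol 0$. Its operator is Lipschitz and strongly monotone, so it has a unique solution.

Use a Galerkin basis of eigenfunctions of $\operatorname{curl}\operatorname{curl}$, and test with the curl of the approximate current. By (16), the $L^2$ norm of the gradient of this current is at most $C\|\boldsymbol f\|_{L^2}/\varepsilon$. Hence $\boldsymbol j_\varepsilon\in\boldsymbol H^1(\Omega)$. The fields $k^m\boldsymbol j_\varepsilon$ are Lipschitz functions of $\boldsymbol j_\varepsilon$, so they are also in $\boldsymbol H^1(\Omega)$, and they are tangent to $\partial\Omega$.

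Apply (16) to $\boldsymbol v=k\boldsymbol j_\varepsilon$ and $\boldsymbol w=k^{q-1}\boldsymbol j_\varepsilon$. Since $\nabla k\cdot\nabla|\boldsymbol j_\varepsilon|^2\ge0$,

$$\nabla\boldsymbol v:\nabla\boldsymbol w-\operatorname{div}\boldsymbol v\operatorname{div}\boldsymbol w\ge(q-1)k^{q-2}|\nabla k\times\boldsymbol j_\varepsilon|^2 .$$

Also $\operatorname{curl}\boldsymbol w=k^{q-2}\boldsymbol f+(q-2)k^{q-2}\nabla k\times\boldsymbol j_\varepsilon$. Set $X^2=\int k^{q-2}|\nabla k\times\boldsymbol j_\varepsilon|^2$ and $Y^2=\int k^{q-2}|\boldsymbol f|^2$. We obtain $(q-1)X^2\le Y^2+(q-2)XY$, that is, $X\le Y$. Consequently

$$\int_\Omega k^q|\boldsymbol j_\varepsilon|^2=\int_\Omega k^{q-1}\boldsymbol u_\varepsilon\cdot\big(\boldsymbol f+(q-1)\nabla k\times\boldsymbol j_\varepsilon\big)\le q\|\boldsymbol u_\varepsilon\|_{L^\infty}\|k\|_{L^q}^{q-1}\|\boldsymbol f\|_{L^q}.\tag{17}$$

As $k=\delta+\varepsilon$ where $|\boldsymbol j_\varepsilon|\le1$, this gives

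$$\|k\|_{L^q}\le q\|\boldsymbol u_\varepsilon\|_{L^\infty}\|\boldsymbol f\|_{L^q}+(\delta+\varepsilon)|\Omega|^{1/q}.\tag{18}$$

To bound $\boldsymbol u_\varepsilon$, let $k^*=\max k_\varepsilon\ge1/\varepsilon$ and write

$$\boldsymbol j_\varepsilon=\Pi\big((1-k/k^*)\boldsymbol j_\varepsilon\big)+\Pi(k\boldsymbol j_\varepsilon)/k^* .$$

We have $|(1-k/k^*)\boldsymbol j_\varepsilon|\le\sqrt2$. The field $\Pi(k\boldsymbol j_\varepsilon)$ has curl $\boldsymbol f$, so its $H^1$ norm is at most $C\|\boldsymbol f\|_{L^2}$. Thus

$$\|\boldsymbol u_\varepsilon\|_{L^\infty}\le C\|\boldsymbol u_\varepsilon\|_{W^{1,4}}\le C(\Omega)(1+\varepsilon\|\boldsymbol f\|_{L^2}).$$

Along a subsequence, $\boldsymbol u_\varepsilon\to\boldsymbol u$ uniformly, $\boldsymbol j_\varepsilon\rightharpoonup\boldsymbol j=\operatorname{curl}\boldsymbol u$ in $\boldsymbol L^4$, and $k\rightharpoonup\lambda\ge\delta$ in $L^q$. By (17) with exponent $2$, we may also assume $k\boldsymbol j_\varepsilon\rightharpoonup\boldsymbol e$ in $\boldsymbol L^2$. The inequality $|\boldsymbol j_\varepsilon|\le\sqrt{1+\varepsilon}+\varepsilon k|\boldsymbol j_\varepsilon|$ gives $|\boldsymbol j|\le1$. Moreover, $\operatorname{curl}\boldsymbol e=\boldsymbol f$ and

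$$\int_\Omega k|\boldsymbol j_\varepsilon|^2=\int_\Omega\boldsymbol f\cdot\boldsymbol u_\varepsilon\longrightarrow\int_\Omega\boldsymbol f\cdot\boldsymbol u=\int_\Omega\boldsymbol e\cdot\boldsymbol j .$$

From $(k-\delta-\varepsilon)(|\boldsymbol j_\varepsilon|^2-1)\ge0$ we deduce $\int\boldsymbol e\cdot\boldsymbol j\ge\int(\lambda-\delta+\delta|\boldsymbol j|^2)$. Therefore

$$0\le\lim_{\varepsilon\to0}\int_\Omega k|\boldsymbol j_\varepsilon-\boldsymbol j|^2=\int_\Omega\lambda|\boldsymbol j|^2-\int_\Omega\boldsymbol e\cdot\boldsymbol j\le-\int_\Omega(\lambda-\delta)(1-|\boldsymbol j|^2)\le0 .$$

This proves the last line of (1). It also shows that $k(\boldsymbol j_\varepsilon-\boldsymbol j)\to\boldsymbol 0$ in $\boldsymbol L^1$, so $\boldsymbol e=\lambda\boldsymbol j$. Hence $(\lambda,\boldsymbol u)$ solves (1), and the estimate follows from (18). □
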